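\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mixed}{\textsc{MixedMarket}}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Complexity of Housing Markets\\ with Few Non-Quasilinear Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of finding an $\eps$-equilibrium in Gale's housing market when $k$ of the $n$ agents have general preferences and the others have known quasilinear utilities. For $k=2$, we give an algorithm that is polynomial in the input size and $\log(1/\eps)$, however many quasilinear agents there are. For fixed $k\ge3$, where the problem is known to be PPAD-complete, we give a fully polynomial-time approximation scheme. We also show that, for fixed $k\geq 3$ and small $\eps$, the problem takes $\Theta((n/\eps)^{k-2})$ demand queries, or $\Theta(n(n/\eps)^{k-2})$ membership queries, with or without randomization. Thus quasilinear agents contribute nothing to the exponent, although the general agents may react to all $n$ prices. Our algorithms search a tropical linear space of prices, which they cut into pieces by adding fictitious agents to the market.
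\end{abstract}

\section{Introduction}
In a housing market, $n$ agents trade $n$ indivisible houses for money, and each agent wants one house. When utilities are quasilinear, equilibrium prices solve a linear program \citep{SS71}. Equilibrium continues to exist when agents experience income effects \citep{Qui84}, and even when their demand depends on the whole price vector in an almost arbitrary way \citep{Gale84}. Finding it is another matter. \citet{LQT24} prove that computing an $\eps$-equilibrium in Gale's model is PPAD-complete with only three agents, and their upper bound on the number of queries, $O((n/\eps)^{n-1})$, is exponential in the size of the market.

These results concern markets in which all agents are of one kind. A market may instead consist mostly of landlords and dealers, who are well described by quasilinear utilities, together with a few households who are not. Is such a market as hard as its size suggests, or only as hard as its few complicated participants? One cannot simply solve for the two populations in turn. The households may want any of the houses and respond to every price, and each purchase they make sets off a chain of reassignments among the others.

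We show that the number $k$ of general agents governs the complexity. Two such agents can be added to any quasilinear market without losing polynomial-time solvability. For every fixed $k\ge3$ the problem has a fully polynomial-time approximation scheme, and its query complexity has the same order as that of a market with only $k$ agents and accuracy $\eps/n$. We count both \emph{membership queries}, which ask whether an agent demands a given house at given prices, as in \citet{LQT24}, and \emph{demand queries}, which ask her to name such a house. The valuations of the quasilinear agents are part of the input. Table~\ref{tab} lists the results.

\begin{table}[t]
\centering
\begin{tabular}{l|ccc}
\toprule
 & $k=1$ & $k=2$ & fixed $k\ge3$\\
\midrule
white-box & P$^{*}$ & P & PPAD-complete$^{\dagger}$, with an FPTAS\\
demand queries & $O(1)^{*}$ & $\Theta(\log(n/\eps))$ & $\Theta((n/\eps)^{k-2})$\\
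membership queries & $O(n)^{*}$ & $\Theta(n\log(n/\eps))$ & $\Theta(n(n/\eps)^{k-2})$\\
\bottomrule
\end{tabular}
\caption{Finding an $\eps$-equilibrium (in the $L_1$ norm) with $k$ general and $n-k$ quasilinear agents. Constants depend only on $k$, and the lower bounds assume that $\eps$ is below a threshold that depends only on $k$. Entries marked $*$ follow from \citet{ABR19a}, and the statement marked $\dagger$ from \citet{LQT24}.}
\label{tab}
\end{table}

Our algorithms consider only \emph{flexible} prices, at which the quasilinear agents can do without any one house. These prices always include an equilibrium. Up to a common shift they form a polyhedral complex of dimension $k-1$, but this complex branches and may have on the order of $n^{k-1}$ cells, so we cannot afford to search it cell by cell. Instead, we cut it along the prices that remain flexible when a fictitious quasilinear agent joins the market. A bound on VC dimension shows that few queries cover such a cut, and two well-chosen cuts shrink the search region by a constant factor. For $k\ge3$ this gives the optimal number of queries. We do not bound the computation between these queries; the approximation scheme is a separate, simpler algorithm.

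Our lower bound shows that the branching has a real cost. We hide a long path in a product of $k-1$ stars, with one leg for each house. As a result, $\Omega(n^{k-2})$ demand queries are needed for $k\ge 3$ even if every price may be wrong by a small constant.

Three lines of earlier work are closest to ours. The first is rent division with a secretive agent, in which prices are fixed before the last agent reveals her choice \citep{Asada18,FHM19}. \citet{ABR19a} compute such prices in polynomial time when the other agents are quasilinear, and note that the last agent's preferences can then be arbitrary. This is our case $k=1$, and it is the only case with general agents in which prices can be set without consulting them. \citet{SH22} asks whether the fast algorithms for quasilinear tenants extend to a class of preferences similar to Gale's. The approximation scheme of \citet{ABR19b} lets every agent be non-quasilinear, but needs monotone piecewise-linear utilities without externalities.

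The second is the query complexity of fixed points on a grid, where divide and conquer is optimal \citep{HPV89,CD08,DQSZ11}, even among randomized algorithms \citep{CT07}. We borrow the divide-and-conquer principle, and our lower bound starts from a string problem of Chen and Teng. For $k=n\ge3$ our bounds become $\Theta(\eps^{-(n-2)})$, which includes the case $n=3$ left open by \citet{LQT24}. That special case is what the results on grids would predict. Our contribution lies in the case where $n$ is much larger than $k$.

The third is tropical geometry, whose relevance to indivisible goods was shown by \citet{BK19}. Flexible prices form the tropical linear space \citep{Spe08} of a valuated matroid \citep{DW92}, dual to those studied by \citet{FR15}. We prove the facts that we need about these spaces in terms of agents and prices.

\paragraph{Organization.}
Section~\ref{sec:model} defines the problem and states the main theorems. Section~\ref{sec:flex} develops the geometry of flexible prices. The algorithms are in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists open questions.

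\paragraph{Notation.}
Let $[n]=\{1,\dots,n\}$. The unit vectors are $\eb^j$, the all-ones vector is $\one$, and $\one_F$ is the indicator vector of a set $F$. We abbreviate $(B\cup\{a\})\setminus\{b\}$ to $B+a-b$. The \emph{width} of a nonempty bounded set $R\subseteq\R^n$ is $W(R)=\sum_j(\sup_{p\in R}p_j-\inf_{p\in R}p_j)$.

\section{The mixed housing market problem}\label{sec:model}

\subsection{The market}
We use Gale's model as formulated by \citet{LQT24}. Let $\Sigma=\{p\in[0,1]^n\mid\min_jp_j=0\}$. Agent $i\in[n]$ has preference sets $P^i_0,\dots,P^i_n$ covering $\R^n$. She demands house $j$ at the prices in $P^i_j$, and no house at the prices in $P^i_0$. Gale's assumptions are that (i) these sets are closed, (ii) $p\notin P^i_j$ whenever $p_j\ge1$, and (iii) $P^i_1,\dots,P^i_n$ cover $\Sigma$.

An \emph{$\eps$-equilibrium} consists of prices $p\in\R^n$ and a permutation $\pi$ of $[n]$ such that each agent $i$ has a \emph{witness} $p^i\in P^i_{\pi(i)}$ with $\|p-p^i\|_1\le\eps$. A \emph{weak} $\eps$-equilibrium requires only $\|p-p^i\|_\infty\le\eps$.

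For $v\in\R^n$, let
\[
D_v(p)=\argmax_{j\in[n]}\,(v_j-p_j).
\]
A \emph{quasilinear} agent has a valuation $v\in[0,1)^n$. She demands $j$ if $j\in D_v(p)$ and $v_j\ge p_j$, and no house if $v\le p$. She satisfies Gale's assumptions, and her demand is exactly $D_v(p)$ whenever $\min_jp_j=0$. A \emph{general} agent is subject to Gale's assumptions only.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
$k$-\mixed{}\\[2pt]
\textbf{Input:} A parameter $\eps\in(0,\frac14)$, the preferences of general agents $1,\dots,k$, and the rational valuations of $n-k$ quasilinear agents.\\[2pt]
\textbf{Output:} An $\eps$-equilibrium.}}
\end{center}

A \emph{membership query} $(i,p,j)$ reveals whether $p\in P^i_j$. A \emph{demand query} $(i,p)$, with $p\in\Sigma$, returns the least $j\in[n]$ such that $p\in P^i_j$. It can be simulated by $n$ membership queries. In the white-box model, membership queries are answered by polynomial-time algorithms included in the input. In the black-box model they are answered by oracles, and only queries are counted.

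\subsection{The main results}

\begin{theorem}\label{thm:white}
In the white-box model, $2$-\mixed{} can be solved in time polynomial in the input size and $\log(1/\eps)$. For every $k\ge1$, $k$-\mixed{} can be solved in time $(n/\eps)^{O(k)}$ times a polynomial in the input size.
\end{theorem}

Let $f_2(x)=\log x$, and $f_k(x)=x^{k-2}$ for $k\ge3$.

\begin{theorem}\label{thm:black}
For every $k\ge2$ there is $\eps_k>0$ such that, for all $n\ge k$ and $\eps\le\eps_k$, the query complexity of $k$-\mixed{} is $\Theta(f_k(n/\eps))$ with demand queries and $\Theta(nf_k(n/\eps))$ with membership queries. The constants depend only on $k$. The upper bounds are deterministic. The lower bounds hold for randomized algorithms with success probability $\frac23$, even if the general agents are identical.
\end{theorem}

\section{Flexible prices}\label{sec:flex}

\subsection{Spare sets}
Fix a list of $n-k$ quasilinear agents, where $1\le k\le n$. Except in Section~\ref{sec:exist}, their valuations may be arbitrary vectors in $\R^n$. A set $B$ of $k$ houses is \emph{spare} at $p$ if the remaining houses can be assigned to these agents so that each agent $v$ receives a house in $D_v(p)$. Let $\B(p)$ be the family of spare sets. Prices $p$ are \emph{flexible} if every house lies in a spare set, and $L$ denotes the set of flexible prices.

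The set $L$ is invariant under adding multiples of $\one$. For all $q$ close enough to $p$ we have $D_v(q)\subseteq D_v(p)$, and hence $\B(q)\subseteq\B(p)$. In particular, $L$ is closed.

For a $k$-set $B$, let $w(B)$ be the largest total value of an assignment of the houses outside $B$ to the quasilinear agents. Put $w_p(B)=w(B)+\sum_{j\in B}p_j$. The next lemma collects standard facts; part (b) says that $w$ is a valuated matroid.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\B(p)\ne\emptyset$, then $\B(p)$ is the set of maximizers of $w_p$. Moreover, $p\in L$ if and only if every house lies in a maximizer of $w_p$.
\item[(b)] For $k$-sets $B,B'$ and $a\in B\setminus B'$, there is $b\in B'\setminus B$ with
\[
w(B)+w(B')\le w(B+b-a)+w(B'+a-b).
\]
The same inequality then holds for $w_p$.
\item[(c)] If $p\in L$, $B\in\B(p)$ and $h\notin B$, then $B+h-b\in\B(p)$ for some $b\in B$.
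\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number $w_p(B)-\sum_jp_j$ is the largest total utility of an assignment that leaves out $B$. It is at most $\sum_v\max_j(v_j-p_j)$, with equality exactly when $B$ is spare. This proves the first claim and one direction of the second.

Conversely, suppose that each house is left out by some assignment of maximum total utility. The average of these assignments uses every house less than fully. It is also an optimal fractional assignment, as the bipartite matching polytope is integral. So it gives no agent $v$ a share of a house outside $D_v(p)$, since we could otherwise move a little of that share into $D_v(p)$. Each of the assignments therefore leaves out a spare set.

(b) Take optimal assignments for $B$ and $B'$. House $a$ is used only by the second. Every agent is matched in both, so the alternating path from $a$ ends at a house $b$ used only by the first. Swap the two assignments along this path.

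(c) Apply (b) to a spare set containing $h$ and to $B$. Both resulting sets must maximize $w_p$.
\end{proof}

\subsection{Equilibria at flexible prices}\label{sec:exist}
Now let the valuations lie in $[0,1)^n$. Our search space is the compact set
\[
X=\{p\in L\cap[0,2]^n\mid \min\nolimits_jp_j=0\}.
\]
Write $\bar p_j=\min\{p_j,1\}$. To \emph{ask} a general agent at $p\in X$ means to make a demand query at $\bar p\in\Sigma$. Her answer $j$ satisfies $p_j<1$.

\begin{lemma}\label{lem:recover}
Let $p\in X$ and $\{j_1,\dots,j_k\}\in\B(p)$. Suppose that each general agent $i$ answers $j_i$ at some point within $L_1$-distance $\eps$ of $p$. Then $i\mapsto j_i$ extends to an $\eps$-equilibrium with prices $\bar p$, in which every quasilinear agent demands her house at $\bar p$ itself.
\end{lemma}
\begin{proof}
The map $p\mapsto\bar p$ does not increase distances. Also $D_v(\bar p)=D_v(p)$, because a house of price at least $1$ gives negative utility and a free house does not.
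\end{proof}

A \emph{labeling} of a closed set $Y\subseteq X$ gives, for each $p\in Y$ and $i\in[k]$, a nonempty set $\lambda^i(p)\subseteq\{j\mid p_j<2\}$, such that every set $\{p\in Y\mid j\in\lambda^i(p)\}$ is open in $Y$. A \emph{solution} is a point $p\in Y$ with houses $j_i\in\lambda^i(p)$ such that $\{j_1,\dots,j_k\}\in\B(p)$. The following proof adapts the doubly stochastic matrix argument of \citet{Gale84}.

\begin{lemma}\label{lem:exist}
The set $X$ is nonempty, and every labeling of $X$ has a solution.
\end{lemma}
\begin{proof}
Extend the labeling (which is vacuous if $X=\emptyset$) to $2\Sigma$ by setting $\lambda^i(p)=\{j\mid p_j<2\}$ outside $X$. This preserves openness, as $X$ is closed. A partition of unity gives probability vectors $s^i(p)$, continuous in $p\in 2\Sigma$, with support in $\lambda^i(p)$.

Fix $\eta\in(0,1)$. For $r\in[0,2]^n$, let $p=r-(\min_jr_j)\one$. Consider the $n\times n$ matrices with a row $(1-\eta)s^i(p)+\frac\eta n\one$ for each general agent $i$ and, for each quasilinear agent $v$, a row that is a probability vector on $D_v(p)$. Let $Z(r)$ be the set of their vectors of column sums, minus $\one$. This correspondence has nonempty convex values and a closed graph, and the entries of each $z\in Z(r)$ sum to $0$.

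Apply Kakutani's theorem to $(r,z)\mapsto\{\mathrm{proj}(r+z)\}\times Z(r)$ on $[0,2]^n\times[-1,n]^n$, where $\mathrm{proj}$ is the projection onto $[0,2]^n$. We obtain $z\in Z(r)$ with $z_j\le0$ if $r_j<2$, and $z_j\ge0$ if $r_j>0$. If $\min_jr_j>0$, then $z\ge0$. Otherwise $p=r$, and $r_j=2$ implies $z_j=\eta k/n-1<0$, so $z\le0$. In both cases $z=0$, and the matrix is doubly stochastic.

By Birkhoff's theorem, every positive entry lies on a permutation within the support of the matrix. The row of agent $1$ is strictly positive, so every house lies in a spare set and $p\in X$. Now let $\eta\to0$ along a sequence on which the prices and matrices converge. The limit is a point $p\in X$ and a doubly stochastic matrix whose rows are supported on the sets $\lambda^i(p)$ and $D_v(p)$. Any permutation within its support gives a solution.
\end{proof}

\subsection{Fictitious agents}
Let $k\ge2$. For $c\in\R^n$, let $L_c\subseteq L$ be the set of flexible prices after an agent with valuation $c$ is added to the list. Spare sets of the longer list have $k-1$ houses. We first show that $L_c$ separates $L$ according to the new agent's demand.

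\begin{lemma}\label{lem:rigid}
The set $D_c(p)$ is locally constant on $L\setminus L_c$.
\end{lemma}
\begin{proof}
Let $p\in L\setminus L_c$. No set in $\B(p)$ contains two houses $a,b\in D_c(p)$. Otherwise, by Lemma~\ref{lem:basic}(c), every house $h$ would lie in a spare set together with one of $a,b$ other than $h$. Giving that house to the new agent would show $p\in L_c$.

Let $q\in L$ be so close to $p$ that $D_c(q)\subseteq D_c(p)$ and $\B(q)\subseteq\B(p)$. Take $a\in D_c(q)$ and another house $b\in D_c(p)$, and choose $B\in\B(q)$ containing $a$. Then $b\notin B$, and the exchange in Lemma~\ref{lem:basic}(c) that brings in $b$ at $p$ must remove $a$. So $B$ and $B+b-a$ both maximize $w_p$, while $B$ maximizes $w_q$. Hence
\[
c_a-c_b=p_a-p_b=w(B+b-a)-w(B)\le q_a-q_b,
\]
which gives $b\in D_c(q)$.
\end{proof}

Next, we choose an agent who is indifferent among many houses at all flexible prices.

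\begin{lemma}\label{lem:center}
For every $\mu\in[0,1]^n$ with $\sum_j\mu_j=k$, there is $c\in\R^n$ such that $\sum_{j\in D_c(p)}\mu_j\ge1$ for all $p\in L$.
\end{lemma}
\begin{proof}
If $k=n$, any $c$ will do. Otherwise, take a fractional assignment of maximum value that gives one unit to each quasilinear agent and uses exactly $1-\mu_j$ of each house $j$. Let $c$ be optimal dual prices. By complementary slackness, agent $v$ holds shares only of houses in $D_v(c)$. Adding $k$ rows equal to $\mu/k$ gives a doubly stochastic matrix. So Birkhoff's theorem yields a random set in $\B(c)$ that contains each $j$ with probability $\mu_j$. It remains to show that every $B'\in\B(c)$ meets $D_c(p)$.

Take $a\in D_c(p)$ and $B\in\B(p)$ with $a\in B$. If $a\notin B'$, let $b\in B'$ be given by Lemma~\ref{lem:basic}(b). Since $B$ maximizes $w_p$ and $B'$ maximizes $w_c$,
\[
0\le \big(w(B+b-a)-w(B)\big)+\big(w(B'+a-b)-w(B')\big)\le(p_a-p_b)+(c_b-c_a).
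\]
Thus $b\in D_c(p)$.
\end{proof}

\subsection{Covering flexible prices}
We use the following packing bound.

\begin{theorem}[\citealp{Hau95}]\label{thm:haussler}
Consider a family of events in a probability space with VC dimension at most $d$, and let $\eta\in(0,1]$. If the symmetric difference of any two of the events has probability at least $\eta$, then the family has at most $e(d+1)(2e/\eta)^d$ members.
\end{theorem}

\begin{lemma}\label{lem:cover}
Let $R\subseteq\{p\in L\mid\min_jp_j=0\}$ have width at most $W$, and let $0<\eps\le W$. There are at most $ek(2eW/\eps)^{k-1}$ points of $R$ such that every point of $R$ is at $L_1$-distance less than $\eps$ from one of them.
\end{lemma}
\begin{proof}
Enclose $R$ in a product of intervals $I_j\subseteq[0,\infty)$ of total length $W$. Give $\{(j,t)\mid t\in I_j\}$ the uniform distribution, and associate with $p\in R$ the event $\{(j,t)\mid t<p_j\}$. The events of $p$ and $q$ differ with probability $\|p-q\|_1/W$. We show that these events have VC dimension at most $k-1$. Theorem~\ref{thm:haussler} then bounds the size of a maximal $\eps$-separated subset of $R$, which proves the lemma.

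First observe that, for $p\in L$ and any set $C$ of $k+1$ houses,
\begin{equation}\label{eq:twice}
\max_{a\in C}\big(w(C-a)-p_a\big)\text{ is attained at least twice.}
\end{equation}
Indeed, the expression differs from $w_p(C-a)$ by a constant. Let $a$ attain the maximum, and apply Lemma~\ref{lem:basic}(b) to a spare set containing $a$ and to $C-a$. We obtain $b\in C-a$ with $w_p(C-b)\ge w_p(C-a)$.

Suppose that $k$ points are shattered. They belong to distinct houses, so we can write them as $(j,t_j)$ for $j\in J$. Some $p^0\in R$ has $p^0_j>t_j\ge0$ for all $j\in J$. Pick $z$ with $p^0_z=0$, so that $z\notin J$, and put $t_z=0$ and $C=J+z$. If $z$ maximizes $w(C-a)-t_a$ over $a\in C$, then $z$ is the only maximizer in \eqref{eq:twice} at $p^0$. If not, let $a\in J$ be a maximizer, and take $p\in R$ with $p_a\le t_a$ and $p_b>t_b$ for all $b\in J-a$. As $p_z\ge t_z$, house $a$ is the only maximizer in \eqref{eq:twice} at $p$. Both cases are impossible.
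\end{proof}

\section{Algorithms for \mixed{}}\label{sec:alg}
The three propositions of this section prove Theorem~\ref{thm:white} and the upper bounds in Theorem~\ref{thm:black}.

\subsection{The optimal number of queries}

\begin{proposition}\label{prop:upper}
For $k\ge3$, $k$-\mixed{} can be solved with at most $4ek^3(4en/\eps)^{k-2}$ demand queries.
\end{proposition}
\begin{proof}
Let $\Lambda^i(p)$ be the set of answers that agent $i$ has given so far at points at $L_1$-distance less than $\eps$ from $p$. Call a labeling \emph{certified} if $\lambda^i(p)\subseteq\Lambda^i(p)$ throughout. By Lemma~\ref{lem:recover}, a solution of a certified labeling yields an $\eps$-equilibrium.

A certified labeling of $Y$ extends to a closed set $Y'\supseteq Y$ as soon as all sets $\Lambda^i(p)$ are nonempty on $Y'\setminus Y$: we put $\lambda^i(p)=\Lambda^i(p)$ there. Each $j\in\Lambda^i(p)$ has $p_j<1+\eps<2$. Openness holds because the points labeled $j$ are those of $Y'$ in the open set $\{p\mid j\in\Lambda^i(p)\}$, minus a closed subset of $Y$.

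The algorithm maintains closed sets $Y\subseteq R\subseteq X$ and a certified labeling of $Y$ such that
\begin{equation}\label{eq:inv}
\text{every extension of this labeling to a labeling of $R$ has a solution.}
\end{equation}
By Lemma~\ref{lem:exist}, we can start with $R=X$ and $Y=\emptyset$. Whether \eqref{eq:inv} holds depends only on the valuations and the answers received, so checking it costs no queries.

\emph{Cutting with a valuation $c$.} Apply Lemma~\ref{lem:cover} to $R\cap L_c$ and the longer list, so with $k-1$ in place of $k$. Ask every general agent at the resulting points, and extend the labeling to $Y'=Y\cup(R\cap L_c)$. If it has a solution, stop.

Otherwise, for each set $A$ of houses let $U_A=\{p\in R\setminus Y'\mid D_c(p)=A\}$, and let $R_A$ be its closure. By Lemma~\ref{lem:rigid} the disjoint sets $U_A$ are open in $R$, so $R_A\setminus Y'=U_A$. We claim that \eqref{eq:inv} holds for some pair $(R_A,R_A\cap Y')$. If not, each $R_A$ has a labeling without solutions that agrees with ours on $R_A\cap Y'$. The finitely many closed sets $Y'$ and $R_A$ cover $R$ and overlap only inside $Y'$. So their labelings combine into a labeling of $R$ without solutions, contradicting \eqref{eq:inv}. Replace $(R,Y)$ by such a pair. Note that $A=D_c(p)$ for some $p\in L$, and that $A\subseteq D_c(p)$ for all $p$ in the new region.

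\emph{One round.} Let $r_j$ be the length of the range of $p_j$ on $R$, and let $W=\sum_jr_j\geq\eps$. We first obtain a set $A$ such that $\sum_{j\in A}r_j\ge W/k$ and all price differences within $A$ are constant on the current region. If some $r_j\ge W/k$, take $A=\{j\}$. Otherwise, cut with the valuation that Lemma~\ref{lem:center} provides for $\mu=kr/W$, and take the set $A$ selected by this cut.

Now fix $a\in A$. Unless $p_a$ is already constant, let $t>0$ be the midpoint of its range, and cut with $t\eb^a$. Let $A'$ be the set selected. If $a\in A'$, then $p_a\le t$ on the new region, since at higher prices the fictitious agent strictly prefers a free house. If $a\notin A'$, then $p_a\ge t$, since at lower prices she demands only $a$. So the range of $p_a$ is at least halved, and with it the range of every $p_j$ with $j\in A$. The round reduces the width by at least $W/(2k)$.

\emph{Termination.} Once $W(R)<\eps$, ask every general agent at one point of $R$. The certified labeling then extends to all of $R$, and it has a solution by \eqref{eq:inv}.

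At the start of round $u=0,1,\dots$ the width is at most $W_u=2n(1-\frac1{2k})^u$. The two cuts of this round use at most $2k\cdot e(k-1)(2eW_u/\eps)^{k-2}$ queries. As $k\ge3$, these bounds sum to at most $4ek^2(k-1)(4en/\eps)^{k-2}$. The last step adds $k$ queries.
\end{proof}

\subsection{An approximation scheme}
For the next two algorithms, let $\delta=1/\lceil4n/\eps\rceil$ and round each valuation $v$ down to $\tilde v\in\delta\Z^n$. If $\tilde v$ demands $j$ at $p$, then $v$ demands $j$ at $p+v-\tilde v$, which is within distance $n\delta\le\eps/4$ of $p$. So an $\eps$-equilibrium of the rounded market obtained from Lemma~\ref{lem:recover} is also one of the original market. We therefore assume that all valuations lie in $\delta\Z^n$, and write $X_\delta=X\cap\delta\Z^n$.

\begin{proposition}
$k$-\mixed{} can be solved in time $(n/\eps)^{O(k)}$ times a polynomial in the input size.
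\end{proposition}
\begin{proof}
If $p\in L$ and $B\in\B(p)$, parts (a) and (c) of Lemma~\ref{lem:basic} give
\[
p_h=\min_{b\in B}\big(p_b+w(B)-w(B+h-b)\big)\qquad\text{for all }h\notin B
\]
(cf.\ \citealp{Rin13}). So we can list $X_\delta$ by trying all $\binom nk(2/\delta+1)^k$ choices of $B$ and its prices, and testing each candidate by bipartite matching. Ask every general agent at every point of $X_\delta$.

Rounding $p\in X$ down to $p'\in\delta\Z^n$ rounds all utilities $v_j-p_j$ up, and so preserves weak inequalities between them. Hence $\B(p)\subseteq\B(p')$ and $p'\in X_\delta$. It follows that we obtain a labeling of $X$ by letting $\lambda^i(p)$ consist of the answers of $i$ at distance less than $\eps/2$ from $p$. This labeling has a solution $p$ by Lemma~\ref{lem:exist}, and the rounded point $p'$ satisfies the hypothesis of Lemma~\ref{lem:recover}. We find such a point by solving one bipartite matching problem for each point of $X_\delta$.
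\end{proof}

\subsection{Two general agents}
For $k=2$, the flexible prices form a tree, as is well known for tropical lines \citep{SS04}. We construct this tree and run a binary search on it.

\begin{proposition}
$2$-\mixed{} can be solved in polynomial time with $O(\log(n/\eps))$ demand queries.
\end{proposition}
\begin{proof}
We identify prices that differ by a multiple of $\one$, using the representative with minimum $0$. At $p\in L$, call two houses equivalent if they are equal or do not form a spare pair. By Lemma~\ref{lem:basic}(c) this is an equivalence relation, and it has at least two classes.

\emph{The tree.} Let $F$ be a class at $p\in L\cap\delta\Z^n$, let $M=\max_Bw_p(B)$, and put $p'=p+\delta\one_F$. Under $w_{p'}$, pairs with exactly one house in $F$ have value $M+\delta$. Pairs inside $F$ have value at most $(M-\delta)+2\delta$, and pairs outside $F$ have value at most $M$. By Lemma~\ref{lem:basic}(a), $p'\in L$ and $[n]\setminus F$ is a class at $p'$. Moving along that class leads back to $p$, so these moves define an undirected graph. On a walk that never backtracks, each class used is contained in the previous one. The sum of their indicator vectors is then not constant, so the graph has no cycles.

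Add an agent with valuation $0$ to the list, and let $w'$ be the resulting function on single houses. By Lemma~\ref{lem:basic}(a), the prices $p^0_j=\max_hw'(\{h\})-w'(\{j\})$ lie in $L_0\subseteq L$. They are at most $1$, as moving one agent changes the total value by less than $1$. Let $\Gamma$ be the component of $p^0$ in the subgraph induced by $X_\delta$.

Mark each edge of $\Gamma$ with the class used to cross it away from $p^0$. The marks on the child edges of a vertex are disjoint, and are contained in the mark on its parent edge. So the marks form a laminar family of at most $2n$ sets, and the edges with a given mark $F$ form a straight path. This path has at most $4/\delta$ edges, since each increases $p_a-p_b$ by $\delta$ for $a\in F$ and $b\notin F$. If it starts at $p$, it ends at $p+t\one_F$ with $t=\max_Bw_p(B)-\max_{B\subseteq F}w_p(B)$, or just before leaving $X$ if that happens first (here $t=\infty$ if $|F|=1$). Thus $\Gamma$ has $O(n/\delta)$ vertices, and its description by straight paths can be computed in polynomial time.

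\emph{The search.} Ask both general agents at a vertex $p$. If their answers lie in different classes, Lemma~\ref{lem:recover} applies. Otherwise both lie in a class $F$, and we say that $p$ \emph{points} to $p+\delta\one_F$. This neighbor lies in $\Gamma$. Indeed, a house of price at least $1$ lies in every spare pair and so forms a class by itself, which means that all prices in $F$ are below $1$.

If $p$ and $p'=p+\delta\one_F$ point to each other, then agent $1$'s answer at $p$ lies in $F$ and agent $2$'s answer at $p'$ does not. These houses form a spare pair at $p$, and $\|p-p'\|_1\le n\delta$. So Lemma~\ref{lem:recover} applies again.

Maintain a subtree, initially $\Gamma$, such that every outside neighbor of it points into it. Ask at a centroid of the subtree, which can be computed from the lengths of the straight paths. If the centroid points out of the subtree, two vertices point to each other. Otherwise, delete the centroid and keep the component into which it points. Each step at least halves the subtree, so the search ends within $O(\log(n/\delta))$ steps.
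\end{proof}

\section{Lower bounds for \mixed{}}\label{sec:lower}

\subsection{Markets with residents}\label{sec:res}
Both of our constructions have the following form. We choose disjoint nonempty \emph{groups} of houses $G_g$, and sets $H_g\supseteq G_g$ such that $H_g$ meets no other group. Group $g$ has $|G_g|-1$ quasilinear \emph{residents}, who value the houses in $H_g$ at $\frac34$ and all others at $0$. There are no other quasilinear agents.

Let $\gamma_g(q)$ be the difference between the $|G_g|$-th lowest and the lowest entry of $q$ in $H_g$, and let
\[
\Sigma^\circ=\{q\in\Sigma\mid\gamma_g(q)\le\tfrac18\text{ for all }g\}.
\]
A \emph{rule} is a covering of $\Sigma^\circ$ by closed subsets $S_j$, one for each house, such that $q_j<1$ on $S_j$. Write $q(p)_j=\min\{2p_j,1\}$. The general agents are identical and have $P_0=\R^n$. They demand house $j$ at $p$ if and only if $p\in\Sigma$ and, for $q=q(p)$, either
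\begin{enumerate}
\item[(1)] $q\in S_j$, or
\item[(2)] for some $g$ with $\gamma_g(q)\ge\frac18$, house $j$ minimizes $q_j$ over $H_g$.
\end{enumerate}
These agents satisfy Gale's assumptions, and they demand only houses of price below $\frac12$.

\begin{lemma}\label{lem:res}
Let $(p,\pi)$ be a weak $\eps$-equilibrium with witnesses $p^i$, where $\eps<\frac1{64}$, and let $q=q(p)$. Then every resident of group $g$ holds a house $j\in H_g$ with $q_j\le\min_{a\in H_g}q_a+4\eps$. Moreover, $q(p^i)\in S_{\pi(i)}$ for every general agent $i$.
\end{lemma}
\begin{proof}
The witnesses of general agents lie in $\Sigma$, so $p\ge-\eps\one$. A house held by a general agent has price below $\frac12+\eps$. A house held by a resident who values it at $0$ has price at most $\eps$.

Suppose that a resident of $g$, with witness $p'$, holds $j\notin H_g$. For all $a\in G_g$ we have $\frac34-p'_a\le-p'_j\le2\eps$, so $p_a\ge\frac34-3\eps>\frac12+\eps$. Then all houses of $G_g$ are held by residents of $g$, of whom there are too few. Hence $j\in H_g$, and $j$ is cheapest in $H_g$ at $p'$. This gives the first claim.

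Suppose that general agent $i$ demands $j=\pi(i)$ through (2) at $q^i=q(p^i)$. We have $\|q-q^i\|_\infty\le2\eps$, so every house $a$ held by a resident of $g$ has $q^i_a\le q^i_j+8\eps$. Together with $j$, these are $|G_g|$ houses in $H_g$. Thus $\gamma_g(q^i)\le8\eps<\frac18$, a contradiction.
\end{proof}

\subsection{Reducing from the end-of-a-string problem}
In the problem $\mathrm{ES}^D$, a string $a_1\dots a_M$ over an alphabet of size $N$ is hidden. No word of length $D$ occurs in it twice as a substring, and its first $D$ symbols are given. A query is a word of length $D$. The answer says whether the word occurs and, if so, which symbols precede and follow it, if any. The goal is to find the last $D$ symbols.

\begin{theorem}[{\citealp[Theorem 2.6 of the arXiv version]{CT07}}]\label{thm:CT}
For fixed $D\ge1$ and all sufficiently large $N$, every randomized algorithm for $\mathrm{ES}^D$ needs $\Omega(N^D)$ expected queries in the worst case.
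\end{theorem}

Chen and Teng prove this for strings with further properties that we do not use.

Fix $k\ge3$ and let $d=k-1$. Set aside one house $o$, and divide the others into groups $G_1,\dots,G_d$ of size at least $m=\lfloor(n-1)/d\rfloor$. Let $H_g=G_g+o$. This gives $n-k$ residents.

Let $\ell$ be a positive integer. The star $T_g$ has a leg of length $\ell$ for each house in $G_g$, and a leg of length $1$ for $o$, which we call the \emph{stem}. Divide $T_g$ into unit edges and orient them away from the tip of the stem. Every edge other than the stem then has a \emph{parent} edge. Give $K=T_1\times\dots\times T_d$ the maximum of the tree metrics.

A \emph{cube} is a product of $d$ edges, identified with $[0,1]^d$ through their orientations. A cube $Q$ partitions the houses into blocks $E_0(Q),\dots,E_d(Q)$. For $g\in[d]$, let $E_g(Q)=\{j\}$ if the $g$-th edge of $Q$ lies on the leg of $j\in G_g$, and $E_g(Q)=G_g$ if it is the stem. The block $E_0(Q)$ contains all remaining houses, including $o$. A set of houses is \emph{rainbow for $Q$} if it meets all $k$ blocks.

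\begin{lemma}\label{lem:map}
There is $\kappa\geq1$, depending only on $k$, with the following property. For every instance of $\mathrm{ES}^{d-1}$ with alphabet size $m\ell$, there are a cube $Q^*$, from which the answer can be read off, and a map $s$ from $K$ to probability vectors on the houses, such that:
\begin{enumerate}
\item[(a)] each $s_j$ is $\kappa$-Lipschitz, and $s(x)$ has at most $2k$ nonzero entries;
\item[(b)] if $x\in Q$ and the support of $s(x)$ is rainbow for $Q$, then $Q=Q^*$;
\item[(c)] if some $x_g$ is the tip of a leg, then $s_j(x)>0$ for $j\in G_h$ only if $x_h$ lies on the stem and is not the center; if some $x_g$ is the tip of the stem, then also $s_o(x)=0$;
\item[(d)] each value $s(x)$ can be determined with $d$ queries to the string.
\end{enumerate}
\end{lemma}
\begin{proof}
We turn the string into a walk through the cubes, changing one coordinate at a time as \citet{CT07} do on a grid. We then move topological degree along this walk.

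\emph{The walk.} Identify the symbols with distinct edges of each $T_g$ other than the stem, and let $a_t$ be the stem for $t\le0$. Let $Q_t=(a_{t-d+1},\dots,a_t)$ for $0\le t\le M$, and $Q^*=Q_M$. We go from $Q_t$ to $Q_{t+1}$ by changing coordinates $g=1,\dots,d$ in turn. Coordinate $g$ moves from $a_{t-d+g}$ to $a_{t-d+g+1}$ along the simple path whose \emph{steps} join an edge and its parent. During this move, the other coordinates spell the word $a_{t-d+2}\dots a_t$.

These words are different for different $t$. Hence each \emph{line}, meaning a maximal set of cubes that agree outside one given coordinate, is used by at most one move. One query for its word determines all steps on a line. If the word contains a stem, the given initial symbols determine them. Each step crosses a facet. A facet is crossed at most twice if it lies at the center of a star, and at most once otherwise.

\emph{A default map.} Let $u_g(x)=\max\{0,1-2x_g\}$ if $x_g$ lies on the stem, whose tip has coordinate $0$, and let $u_g(x)=0$ otherwise. Fix a house $r_g\in G_g$ for each $g$. Let $s^0(x)$ be the probability vector proportional to
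\[
\big(1-\max\nolimits_gu_g(x)\big)\eb^o+\sum\nolimits_gu_g(x)\eb^{r_g}.
\]
This map satisfies (c).

Let $\Delta$ be the simplex with vertices $0,\dots,d$, and let $\rho_Q$ map a probability vector to $\Delta$ by summing it over each block of $Q$. The image lies in $\partial\Delta$ exactly when the support is not rainbow for $Q$. Let $\iota_Q$ be the linear map that sends vertex $0$ to $\eb^o$, and vertex $g\geq1$ to the unit vector of the first house in $E_g(Q)$. Then $\rho_Q\iota_Q$ is the identity.

If $Q\ne Q_0$, some $u_g$ vanishes on $Q$. So $\rho_Qs^0$ maps all of $Q$ to $\partial\Delta$, and its restriction $\partial Q\to\partial\Delta$ has degree $0$. On each facet of $Q_0$ some $u_g$ equals $0$ or $1$, so $\rho_{Q_0}s^0$ maps $\partial Q_0$ to $\partial\Delta$. Its degree $\sigma$ depends only on $d$.

\emph{The facets.} Fix two disjoint congruent closed subcubes of $(\frac12,1)^{d-1}$, called \emph{slots}. On the slots of any crossed facet we have $s^0=\eb^o$. Fix Lipschitz maps $\beta_+$ and $\beta_-$ from a slot to $\partial\Delta$ that send its boundary to vertex $0$ and have degrees $\sigma$ and $-\sigma$.

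On the union of all facets, we obtain $s$ from $s^0$ by one change for each step. Consider a step from $Q$ to $Q'$ in direction $g$, and let $\iota$ be the map $\iota_Q$ or $\iota_{Q'}$ of whichever cube has the child edge. The blocks $E_1,\dots,E_d$ of that cube are contained in those of the other. So both $\rho_Q\iota$ and $\rho_{Q'}\iota$ are the identity. On the first unused slot of the crossed facet, replace $s^0$ by $\iota\beta_\pm$, choosing the sign so that the degree of $\rho_Qs$ on $\partial Q$ changes by $-\sigma$. The new values have at most $d$ nonzero entries, so their supports are not rainbow for any cube.

The crossed facet is $\{x_g=0\}$ in one of $Q,Q'$ and $\{x_g=1\}$ in the other. It receives opposite orientations from them, so the degree on $\partial Q'$ changes by $+\sigma$. Any third cube $Q''$ containing this facet lies on a different leg of $T_g$. Then $\rho_{Q''}\iota$ maps into the face of $\Delta$ opposite vertex $g$. That face is convex, so the degree on $\partial Q''$ does not change. Summing along the walk, the map $\varphi_Q=\rho_Qs|_{\partial Q}$ has degree $0$ for every $Q\ne Q^*$. No facet at the tip of a leg is crossed, so (c) holds.

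\emph{The interiors.} The map $\varphi_Q$ is determined by which edges of $Q$ are stems, which of its $4d$ slots are used, and the sign and the map $\rho_Q\iota$ of each used slot. The map $\rho_Q\iota$ sends each vertex $g$ to $g$ or to $0$. So $\varphi_Q$ belongs to a finite family that depends only on $d$. For each member, fix a Lipschitz extension $\Phi:[0,1]^d\to\Delta$, with values in $\partial\Delta$ if the degree is $0$. Hopf's degree theorem provides a continuous extension of this kind. It can be made Lipschitz because $\partial\Delta$ is a Lipschitz neighborhood retract.

For $z\in\partial Q$, let $z_\theta$ be the point a fraction $\theta$ of the way from the midpoint of $Q$ to $z$. With $\Phi$ the extension of $\varphi_Q$, define
\[
s(z_\theta)=\begin{cases}
\iota_Q\Phi(z_{2\theta})&\text{if }0\le\theta\le\frac12,\\
(2-2\theta)\,\iota_Q\varphi_Q(z)+(2\theta-1)\,s(z)&\text{if }\frac12\le\theta\le1.
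\end{cases}
\]
Then $\rho_Qs(z_\theta)$ equals $\Phi(z_{2\theta})$ or $\varphi_Q(z)$, which proves (b). Each summand has at most $k$ nonzero entries. On each cube, $s$ is Lipschitz with a constant that depends only on $d$. Any two points of $K$ are joined by a geodesic that splits into finitely many pieces inside cubes, so (a) follows. Finally, $s|_Q$ depends only on the steps on the $d$ lines through $Q$, which proves (d).
\end{proof}

\begin{theorem}\label{thm:weak}
Fix $k\ge3$. For all $n\ge k$ and all $\eps$ below a threshold that depends only on $k$, finding a weak $\eps$-equilibrium with probability $\frac12$ takes $\Omega((n/\eps)^{k-2})$ demand queries. This holds even if the $k$ general agents are identical.
\end{theorem}
\begin{proof}
Let $\ell=\lfloor1/(100k\kappa\eps)\rfloor$, which is large if $\eps$ is small. Given a string, take $s$ from Lemma~\ref{lem:map}.

\emph{The market.} Define $\xi:\R^n\to K$ as follows. Let $a$ be a house in $H_g$ with the highest entry $q_a$, and let $b$ be one with the highest entry in $H_g-a$. Then $\xi_g(q)$ is the point on the leg of $a$ at distance $4\ell(q_a-q_b)$ from the center, or its tip if the leg is too short. The map $\xi$ is $16\ell$-Lipschitz with respect to $L_\infty$. Put
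\[
S_j=\{q\in\Sigma^\circ\mid s_j(\xi(q))\ge\tfrac1{2k}\}.
\]
These sets are closed and cover $\Sigma^\circ$, by (a). To see that they form a rule, let $q\in S_j$.

If $q_o\ge\frac12$, choose $g$ such that $q$ has a zero entry in $H_g$. The second-highest entry in $H_g$ is at most $\frac18$, so $\xi_g(q)$ is the tip of the stem. By (c), $j\in G_h$ for some $h$ such that $o$ is the unique most expensive house in $H_h$. Thus $q_j<1$. If $q_o<\frac12$ and $q_j=1$, let $j\in G_g$. The second-highest entry in $H_g$ is at most $q_o+\frac18<\frac58$, so $\xi_g(q)$ is the tip of the leg of $j$. Then (c) gives $s_j(\xi(q))=0$, a contradiction.

So Section~\ref{sec:res} defines a market, in which a demand query can be answered with $d$ queries to the string.

\emph{Decoding.} Let $(p,\pi)$ be a weak $\eps$-equilibrium, let $q=q(p)$, and let $B$ be the set of houses held by general agents. By Lemma~\ref{lem:res}, the houses in $H_g$ not held by residents of $g$ form a pair $C_g$, and $C_g\setminus\{o\}\subseteq B$. Let $y_g=\xi_g(q)$ if this point lies on a leg of $C_g$, and let $y_g$ be the center otherwise. In the second case a resident of $g$ holds the most expensive house in $H_g$, so $\xi_g(q)$ is within $16\ell\eps$ of the center.

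For every general agent $i$, the point $y$ is therefore within $48\ell\eps$ of $\xi(q(p^i))$. Since $q(p^i)\in S_{\pi(i)}$ and $48\ell\eps\kappa<\frac1{2k}$, the support of $s(y)$ contains $B$.

Choose a cube $Q\ni y$ whose $g$-th edge lies on a leg of $C_g$, for each $g$. Then $E_g(Q)$ contains a house of $C_g\setminus\{o\}$, and so meets $B$. If $o\in B$, then $B$ also meets $E_0(Q)$. Otherwise a resident of some group $g$ holds $o$. Then $C_g\subseteq B\cap G_g$, and one house of $C_g$ lies in $E_0(Q)$. So $B$ is rainbow for $Q$, and $Q=Q^*$ by (b).

An algorithm with $\tau$ demand queries thus solves $\mathrm{ES}^{k-2}$ with probability $\frac12$ using $d\tau$ queries. One more query checks the answer, so repetition solves it with at most $2(d\tau+1)$ expected queries. Theorem~\ref{thm:CT} gives $\tau=\Omega((m\ell)^{k-2})$, and $m\ell=\Omega(n/\eps)$.
\end{proof}

\subsection{Membership queries and two general agents}
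To gain a further factor of $n$ for membership queries, we replace each house of a small market by a large group, and hide the demanded house within its group.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:black}]
Consider a \emph{small market} with $k$ houses and $k$ identical general agents. For small $\eta$, finding a weak $\eta$-equilibrium with probability $\frac12$ takes $\Omega(f_k(1/\eta))$ demand queries. For $k\ge3$, this is Theorem~\ref{thm:weak} with $n=k$. For $k=2$, hide a number $\theta\in[-\frac12,\frac12]$. At $p\in\Sigma$, let the agents demand house $1$ if $p_1-p_2\le\theta$ and house $2$ if $p_1-p_2\ge\theta$. A weak $\eta$-equilibrium locates $\theta$ to within $2\eta$, and each query returns one bit.

\emph{The large market.} Let $\chi$ be the demand oracle of a small market. Divide $n$ houses into groups $G_1,\dots,G_k$ of size at least $m=\lfloor n/k\rfloor$, and let $H_g=G_g$. This gives $n-k$ residents. Let $\alpha_g(q)$ be the average of $q$ over $G_g$, and define prices in the small market by
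\[
z_g(q)=\min\big\{1,\ 2(\alpha_g(q)-\min\nolimits_h\alpha_h(q))\big\}.
\]
Let $\delta=1/\lceil m/\eps\rceil$, and let $\mathcal N(q)$ be the set of $y\in\delta\Z^k$ with $\|y-z(q)\|_\infty\le\delta/2$. It has between $1$ and $2^k$ points. They lie in $[0,1]^k$ and agree with $z(q)$ wherever it equals $0$ or $1$, so $\chi$ is defined at them.

Choose an independent uniform index $t(y)\in[m]$ for each grid point $y$. Let $S_j$ consist of those $q\in\Sigma^\circ$ such that, for some $y\in\mathcal N(q)$, house $j$ is the $t(y)$-th house of group $\chi(y)$. These sets are closed and cover $\Sigma^\circ$. If $q\in\Sigma^\circ$ has $q_j=1$ with $j\in G_g$, then $\alpha_g(q)\ge\frac78$ and $\min_h\alpha_h(q)\le\frac18$. So $y_g=1$ and $\chi(y)\ne g$ for all $y\in\mathcal N(q)$. Hence the sets $S_j$ form a rule.

Let $(p,\pi)$ be an $\eps$-equilibrium of the resulting market. By Lemma~\ref{lem:res}, the general agents hold houses in distinct groups, and agent $i$'s group is $\chi(y^i)$ for some $y^i\in\mathcal N(q(p^i))$. As $\|q(p)-q(p^i)\|_1\le2\eps$, the group averages at these two points differ by at most $2\eps/m$. So $\|y^i-z(q(p))\|_\infty\le8\eps/m+\delta/2\le9\eps/m$. We have found a weak $(9\eps/m)$-equilibrium of the small market, a task that takes $\Omega(f_k(n/\eps))$ calls to $\chi$.

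\emph{Simulating queries.} A demand query in the large market takes at most $2^k$ calls to $\chi$. This proves the bound for demand queries.

Now consider a membership query about the $t$-th house of a group, at prices $p$. For each $y\in\mathcal N(q(p))$, we \emph{test} whether $t(y)=t$. We call $\chi(y)$ only if the test succeeds, and we store the result. An algorithm with $\tau$ membership queries causes at most $2^k\tau$ tests. While no test at $y$ has succeeded and fewer than $m/2$ have failed, the next one succeeds with conditional probability at most $2/m$. Moreover, at most $2^{k+1}\tau/m$ points are tested $m/2$ times or more. So the expected number of calls to $\chi$ is at most $2^{k+2}\tau/m$.

Abort the simulation if the number of calls would exceed six times this bound. By Markov's inequality, it still succeeds with probability at least $\frac23-\frac16=\frac12$. Hence $\tau=\Omega(mf_k(n/\eps))$, and $m=\Omega(n)$.
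\end{proof}

\section{Conclusion}\label{sec:concl}
The boundary between two and three agents found by \citet{LQT24} does not move when any number of quasilinear agents join the market. For a fixed number of general agents, the effect of the quasilinear agents on the number of demand queries is to replace $1/\eps$ by $n/\eps$.

We leave three questions open. First, can one algorithm attain both the optimal number of queries and a running time polynomial in $n$ and $1/\eps$, for fixed $k\ge3$? Second, do the bounds persist when the quasilinear agents demand several goods that are gross substitutes? Such valuations satisfy an exchange property like Lemma~\ref{lem:basic}(b), but the number of houses they leave over varies with prices. Third, can the quasilinear agents be replaced by agents whose utility for each house is a known decreasing function of its price? Our cuts use the fact that indifference fixes price differences, so this would need a new measure of progress.

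\end{document}
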